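\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}
\newtheorem{assumpt}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}[theo]{Remark}
\newtheorem{examples}[theo]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\one}{{\bm 1}}
\newcommand{\tp}{^{\top}}
\newcommand{\bA}{{\bm A}}\newcommand{\bB}{{\bm B}}\newcommand{\bG}{{\bm G}}
\newcommand{\bI}{{\bm I}}\newcommand{\bL}{{\bm L}}\newcommand{\bP}{{\bm P}_{\perp}}
\newcommand{\bS}{{\bm S}}\newcommand{\bT}{{\bm T}}\newcommand{\bU}{{\bm U}}
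\newcommand{\bV}{{\bm V}}\newcommand{\bW}{{\bm W}}\newcommand{\bX}{{\bm X}}
\newcommand{\bY}{{\bm Y}}\newcommand{\bZ}{{\bm Z}}
\newcommand{\Tin}{{\bm T}_{\mathrm{in}}}\newcommand{\Tout}{{\bm T}_{\mathrm{out}}}

\title{Compressed Gradient Tracking Can Converge to an Arbitrary Point\\
under a Nonsmooth Splitting of the Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Xiao and Liu showed that compressed decentralized subgradient-type methods approach points that are critical for the average of the local conservative fields, and asked whether random initialization yields Clarke-critical points. We show that it does not, even with gradient tracking. Take any connected network with at least two agents, any locally Lipschitz $f$ on $\R^n$ with $n\ge3$, and any point $x^*$. We split $f$ into local objectives on which the methods BEER+ and C-GT+ converge to $x^*$ from an open set of initial points, including common ones. Each local objective differs from $f$ by a Lipschitz semialgebraic function that is $C^1$ except at $x^*$. The result allows bounded gradient noise and every contractive compressor with bounded relative error. It requires small step-sizes whose descent-to-mixing ratio tends to zero slowly, and the radius of the open set is proportional to the initial ratio. It holds surely for deterministic compressors and with high probability for random ones. In particular, the methods can start at the minimizer of $\frac12\norm{x}^2$ and converge to any other prescribed point. For $n\ge2$ we prove a similar result for a class of uncompressed linear methods with constant mixing, which contains gradient tracking, EXTRA and exact diffusion.
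\end{abstract}

\section{Introduction}\label{sec:intro}

We study first-order methods for the decentralized optimization problem
\begin{equation}\tag{DOP}\label{DOP}
\min_{x_1,\dots,x_d\in\R^n}\ \sum_{i=1}^d f_i(x_i)\qquad\text{s.t.}\quad x_i=x_j\quad\text{for all }(i,j)\in\mathtt E .
\end{equation}
The $d\ge2$ agents occupy the nodes of a connected undirected graph with edge set $\mathtt E$, and agent $i$ knows only the locally Lipschitz function $f_i$. The global objective is $f:=\frac1d\sum_if_i$.

When the $f_i$ differ, plain decentralized gradient descent keeps the agents apart by an amount proportional to the step-size. One line of work removes this bias with a correction variable. Examples are EXTRA \cite{extra}, exact diffusion \cite{ed} and gradient tracking \cite{next,diging}. BEER \cite{beer} and C-GT \cite{cgt} combine tracking with compressed communication. For smooth $f_i$, their guarantees need no bound on the differences between the local gradients.

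A second line of work treats objectives that are not Clarke regular, such as losses of ReLU networks. Zhang, Xiao and Liu analysed uncompressed methods in \cite{zxl24}. In \cite{zxl26} they introduced a framework with compression, which contains extensions of BEER and C-GT called BEER+ and C-GT+. For definable objectives, \cite[Theorem 4.6]{zxl26} states that every cluster point of a bounded run is a consensus at some $x$ with
\begin{equation}\label{eq:Dcrit}
0\in D_f(x):=\mathrm{conv}\Big(\frac1d\sum_{i=1}^dD_{f_i}(x)\Big),
\end{equation}
where $D_{f_i}$ is a conservative field for $f_i$ \cite{bp21}. This is weaker than Clarke criticality, $0\in\partial f(x)$. For a single agent, generic initial points and step-sizes close the gap \cite{bp20,blp23}; see also \cite{bhs22,xht23}. Accordingly, \cite[Section 6]{zxl26} asks whether random initialization gives Clarke criticality almost surely in the decentralized framework.

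Tracking methods are the most plausible candidates for a positive answer. At a fixed point of gradient tracking the agents agree and their gradients sum to zero, so they cannot rest on different sides of a kink.

The counterexamples known to us do not decide the question (Table \ref{tab}). Daniilidis and Drusvyatskiy \cite{dd20} obtain non-critical cluster points for a function that is not definable. Hong, Zeng, Zhang and Sun \cite{hong} use local functions that cancel in the sum, such as $\pm x^3/3$, to make decentralized methods diverge. Closest in technique are the examples of Li \cite{li26} and of Li and Hu \cite{lh26}. There a single agent, rescaled by its step-size, stays near a periodic orbit and therefore converges to a point that is not a minimizer. That point is still Clarke critical. We share the cancelling perturbations with \cite{hong}. With \cite{li26} we share the rescaling of a homogeneous function and the use of a large multiple of it to absorb noise. What we add is an attracting motion in which the agents sample disjoint regions, so that the cancellation never takes effect.

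\begin{table}[t]
\centering\small
\begin{tabular}{|p{2cm}|p{3.7cm}|p{3.7cm}|p{4.2cm}|}
\hline
Work & Methods & Objectives & Outcome\\ \hline
\cite{dd20} & One agent & Lipschitz, not definable & Non-critical cluster points\\ \hline
\cite{li26} & One agent & Lipschitz, semialgebraic & Clarke-critical limit that is not a local minimizer\\ \hline
\cite{hong} & DGD, tracking, Prox-PDA & Smooth, $\nabla f_i$ not globally Lipschitz & Divergence to infinity\\ \hline
Theorem \ref{thm:main} & BEER+, C-GT+, $n\ge3$ & Any $f$, split as in \eqref{eq:split} & Any prescribed limit\\ \hline
Theorem \ref{thm:lin} & Linear methods, $n\ge2$ & Any $f$, split as in \eqref{eq:split} & Any prescribed limit\\ \hline
\end{tabular}
\caption{Negative results for subgradient-type methods. Our theorems assume small, slowly varying step-sizes, bounded noise, and initial points in a ball that depends on the step-sizes.}\label{tab}
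\end{table}

\subsection{Gradient tracking with communication compression}

Let $\bW$ be a mixing matrix and $\bL:=\bI-\bW$. The columns of $\bX_k\in\R^{n\times d}$ are the iterates $x_{i,k}$, and those of $\bG_k$ are the oracle answers $g_{i,k}$ at these points. A compressor $\ca C$ acts column by column. The method C-GT+ of \cite{zxl26} sets $\bY_0=\bG_0$ and iterates
\begin{equation}\tag{CGT}\label{CGT}
\left\{\begin{aligned}
\tilde\bX_{k+1}&=\hat\bX_k+\gamma_k\ca C(\bX_k-\hat\bX_k),&\hat\bX_{k+1}&=(1-\alpha_x)\hat\bX_k+\alpha_x\tilde\bX_{k+1},\\
\tilde\bY_{k+1}&=\hat\bY_k+\gamma_k\ca C(\bY_k-\hat\bY_k),&\hat\bY_{k+1}&=(1-\alpha_y)\hat\bY_k+\alpha_y\tilde\bY_{k+1},\\
\bX_{k+1}&=\bX_k-\theta_k\tilde\bX_{k+1}\bL-\eta_k\bY_k,&\bY_{k+1}&=\bY_k-\theta_k\tilde\bY_{k+1}\bL+\bG_{k+1}-\bG_k .
\end{aligned}\right.
\end{equation}
Here $\eta_k,\theta_k>0$ and $\gamma_k,\alpha_x,\alpha_y\in(0,1]$. BEER+ is the case $\alpha_x=\alpha_y=1$. The ratio
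\[
r_k:=\eta_k/\theta_k ,
\]
which tends to zero in \cite{zxl26}, is the length scale of our construction. After magnification by $1/r_k$ about $x^*$, agent $1$ circles a ray issuing from $x^*$, while the other agents are held close to the ray. Tracking removes constant offsets, but it does not remove this rotation. The gradients met on the circle keep the height of the agents along the ray nearly constant. In the original coordinates the whole configuration therefore shrinks to $x^*$.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Non-criticality.} For $n\ge3$ and every mixing matrix, we construct one family of perturbations with zero sum that drives \eqref{CGT} to a prescribed point, whatever the locally Lipschitz objective is (Theorem \ref{thm:main}). We assume a contractive compressor with bounded relative error, bounded gradient noise, and small, slowly varying step-sizes. The initial points lie in a ball of radius proportional to $r_0$. This answers the question of \cite{zxl26} in the negative. For $f=\frac12\norm{\cdot}^2$ and any given law of the initial point, some splitting fails with probability close to one (Corollary \ref{cor:quad}). In these runs only true gradients are evaluated, so automatic differentiation plays no role.
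\item \textbf{Sharpness.} With Clarke oracles, \eqref{eq:Dcrit} bounds $\mathrm{dist}(0,\partial f(x))$ by the largest Lipschitz constant of the $f_i-f$. In the setting above, \eqref{CGT} attains this bound up to a factor that depends on the dimension, the network and the compression parameters, but not on the step-sizes (Remark \ref{rmk:sharp}).
\item \textbf{Generality.} The failure is not caused by compression or by vanishing mixing. For $n\ge2$ it occurs, again for small, slowly varying step-sizes and bounded noise, for every linear method satisfying Assumption \ref{asp:lin} (Theorem \ref{thm:lin}).
\end{itemize}

\subsection{Organization}
Section \ref{sec:pre} fixes notation and introduces the splittings and an auxiliary oscillator. Section \ref{sec:main} treats \eqref{CGT}, and Section \ref{sec:lin} treats linear methods. Section \ref{sec:end} lists the cases left open. Two lemmas are proved in the appendix.

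\section{Preliminary}\label{sec:pre}

\subsection{Notations}
We write $\norm\cdot$ for the Euclidean norm of vectors and the Frobenius norm of matrices and of pairs of matrices. The coordinate vectors are $e_j$, the all-ones vector is $\one$, and $\bP:=\bI-\frac1d\one\one\tp$. Points of $\R^n$ are written $(u,w)\in\R^{n-1}\times\R$, and $w$ is called the \emph{height}. The exterior product satisfies $\norm{u\wedge v}^2=\norm u^2\norm v^2-\inner{u,v}^2$.

\subsection{Mixing matrix}
As in \cite{zxl26}, $\bW$ is symmetric and doubly stochastic, and its positive entries are exactly those on the diagonal and on the edges. Its eigenvalues lie in $(-1,1]$ and the eigenvalue $1$ is simple. Hence $\bL$ is positive semidefinite, its spectral norm is at most $2$, its kernel is $\R\one$, and its diagonal is positive.

\subsection{Splittings of the objective}
\begin{defin}
A \emph{null family} is a tuple $h=(h_1,\dots,h_d)$ of semialgebraic functions on $\R^n$ with $\sum_ih_i=0$, each of which is positively homogeneous of degree one and has a locally Lipschitz gradient on $\R^n\setminus\{0\}$.
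\end{defin}
The gradient $\nabla h_i$ is constant along rays, so it is bounded and $h_i$ is globally Lipschitz. Given $f$, a point $x^*$ and $\lambda>0$, the functions
\begin{equation}\label{eq:split}
f_i(x):=f(x)+\lambda h_i(x-x^*),\qquad i=1,\dots,d,
\end{equation}
form an instance of \eqref{DOP} with global objective $f$. They are definable if $f$ is. We write $\nabla h(\bZ):=[\nabla h_1(z_1),\dots,\nabla h_d(z_d)]$.

Null families will be built as follows. If $\phi:\R^{n-1}\to\R$ is semialgebraic, has compact support and has a Lipschitz gradient, put
\[
\phi^\sharp(u,w):=w\,\phi(u/w)\quad(w>0),\qquad\phi^\sharp(u,w):=0\quad(w\le0).
\]
This function vanishes near every nonzero point with $w\le0$. It therefore has all the properties required of an individual $h_i$.

\subsection{Perturbed solutions and a self-propelled oscillator}
A \emph{$\xi$-solution} of $\dot y=F(y)$ is an absolutely continuous curve in the domain of $F$, defined on a compact interval, with $\norm{\dot y-F(y)}\le\xi$ almost everywhere. For $a,b>0$ and $n\ge3$ consider
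\begin{equation}\label{eq:osc}
\dot u=a\Big(\frac1{\norm u}-1\Big)u-v,\qquad\dot v=bu
\end{equation}
on $\ca D:=\{(u,v)\in\R^{n-1}\times\R^{n-1}:u\wedge v\ne0\}$. This describes a self-propelled particle with velocity $u$ in a harmonic well. The circular limit cycles of such particles are well known in physics \cite{erdmann}. We need the following robust version, proved in Appendix \ref{app:osc}.

\begin{lem}\label{lem:osc}
For every compact $\ca S\subset\ca D$ there are a compact $\ca S'\subset\ca D$ containing $\ca S$ in its interior and constants $T_1,\xi_1>0$ with the following property. Every $\xi_1$-solution of \eqref{eq:osc} that starts in $\ca S$ at time $0$ stays in the interior of $\ca S'$, and satisfies $0.9\le\norm{u(t)}\le1.1$ for $t\ge T_1$.
\end{lem}

\section{Convergence of Compressed Gradient Tracking to a Prescribed Point}\label{sec:main}

Section \ref{sec:asp} states the assumptions. Section \ref{sec:ode} constructs the null family and analyses the rescaled dynamics in continuous time. Section \ref{sec:thm} transfers the result to \eqref{CGT}. Throughout this section $n\ge3$.

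\subsection{Basic assumptions}\label{sec:asp}

\begin{assumpt}[Compressor]\label{asp:comp}
There are $\alpha\in(0,1]$ and $\beta\ge1$ such that, for every $x$,
\[
\mathbb E\norm{\ca C(x)-x}^2\le(1-\alpha)\norm x^2,\qquad\norm{\ca C(x)-x}\le\beta\norm x\quad\text{almost surely}.
\]
The randomness used by $\ca C$ in iteration $k$ is independent of the $\sigma$-algebra $\ca F_k$ generated by the initial data, the earlier iterations and $\bG_k$.
\end{assumpt}
The first inequality is \cite[Assumption 3.4]{zxl26}. The second holds for the identity and for all contractive compressors used there, namely Top-$k$, Random-$k$ and rescaled random quantization.

\begin{assumpt}[Oracle]\label{asp:or}
There are $M\ge0$ and $R\in(0,\infty]$ such that
\[
\norm{g_{i,k}-\lambda\nabla h_i(x_{i,k}-x^*)}\le M\qquad\text{whenever }0<\norm{x_{i,k}-x^*}\le R .
\]
\end{assumpt}
The difference on the left is the contribution of $f$ and of the noise. The assumption holds, with $M$ independent of $\lambda$, if this contribution is an element of a locally bounded field for $f$ plus bounded noise. The noise need not be centered or independent.

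\subsection{Disagreement analysis}\label{sec:ode}

Put $\bA:=2\bL$, $\bB:=\bL^2$, $a:=\bA_{11}>0$, $b:=\bB_{11}>0$ and $\nu:=a/(4(d-1))$. We shall see that the rescaled iterates follow the equation
\begin{equation}\label{eq:ode}
\dot\bZ=-\bZ\bA-\nabla h(\bZ)-\bV,\qquad\dot\bV=\bZ\bB ,
\end{equation}
which is defined when all columns of $\bZ$ are nonzero. We abbreviate it as $\dot\bS=F(\bS)$ with $\bS=(\bZ,\bV)$.

The null family has parameters $R_1\ge1$, $K\ge4a$ and $\delta,\kappa\in(0,\frac18)$. Choose semialgebraic functions on $[0,\infty)$ as follows.
\begin{itemize}
\item $\pi_0$ is $C^2$, has compact support, and equals $a\rho$ on $[0,2R_1]$.
\item $\phi$ is $C^1$ and vanishes on $[2\kappa,\infty)$. On $[0,2\kappa]$, the function $a+\phi'$ interpolates linearly between the values $0,K,a$ at the points $0,\kappa,2\kappa$.
\item $\psi$ is a fixed $C^2$ function supported in $[\frac14,4]$ that equals $\frac12(1+\rho^2)$ on $[\frac12,2]$.
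\end{itemize}
The first term will drive the rotation, the second will hold agents $2,\dots,d$ near the axis, and the third will control the height. Let $\pi:=\pi_0+\phi-\delta\psi$. Since $\pi'(\rho)=K\rho/\kappa$ near $0$, the function $\pi(\norm\cdot)$ has a Lipschitz gradient. With $q:=\pi(\norm\cdot)^\sharp$, we define the null family
\begin{equation}\label{eq:h}
h_1(u,w):=-q(u,w)+\nu\inner{e_2,u},\qquad h_i:=-\frac{h_1}{d-1}\quad(i\ge2).
\end{equation}
For $w>0$ and $\rho:=\norm u/w\le2R_1$ we have
\begin{equation}\label{eq:grad}
\nabla_uq=\pi'(\rho)\frac u{\norm u},\qquad\partial_wq=(\phi-\rho\phi')-\delta(\psi-\rho\psi'),\qquad|\phi-\rho\phi'|\le4K\kappa .
\end{equation}
The last bound holds because $|\phi'|\le K$ and $\phi$ is supported in $[0,2\kappa]$.

\begin{prop}[Persistent rotation]\label{prop:ode}
There are parameters $R_1,K,\delta,\kappa$, a point $p\in\R^n$ of height $1$, and constants $T>0$, $\xi\in(0,\frac12)$ and $c_2\ge\sqrt d\norm p+1$, all depending only on $n$ and $\bW$, with the following property. Let $\bS$ be a $\xi$-solution of \eqref{eq:ode} with $\bV(t)\one=0$ for all $t$ and $\norm{\bS(0)-(p\one\tp,0)}\le\xi$. Then $\bS$ stays in
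\[
\ca K:=\{(\bZ,\bV):\ \norm{(\bZ,\bV)}\le c_2,\ \text{all columns of $\bZ$ have height at least }\tfrac12\},
\]
and $\norm{z_1(t)-z_2(t)}\ge\frac12$ for $t\ge T$.
\end{prop}

\begin{proof}
Let $p:=(se_1,1)$, where $s>0$ is chosen in Step 2. Apply Lemma \ref{lem:osc} to
\[
\ca S:=\{(u,v):\norm u\le1,\ \norm v\le a,\ \norm{u\wedge v}\ge s\nu/2\}
\]
to obtain $\ca S',T_1,\xi_1$, and put $R_1:=1+\max_{\ca S'}\norm u$. A further constant $R_2$ is given in Step 4. The parameters are fixed in the order $s,R_1,R_2,K,\delta,\kappa,\xi$, and each of the last three is small in terms of all earlier ones. Constants $C$, and those in $O(\cdot)$, never depend on $R_2,K,\delta,\kappa,\xi$. In Steps 1 and 2 they do not depend on $s$ or $R_1$ either.

Write $z_i=(u_i,w_i)$, $\rho_i:=\norm{u_i}/w_i$ and $\bar w:=\frac1d\sum_iw_i$. Let $v_i$ be the $u$-part of the $i$-th column of $\bV$, plus $\nu e_2$ if $i=1$ and minus $\nu e_2/(d-1)$ if $i\ge2$. This absorbs the linear terms in \eqref{eq:h}, and $\sum_iv_i=0$. For positive heights,
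\begin{equation}\label{eq:uv}
\begin{aligned}
\dot u_1&=\pi'(\rho_1)\frac{u_1}{\norm{u_1}}-\sum_j\bA_{1j}u_j-v_1+O(\xi),\\
\dot u_i&=-\frac{\pi'(\rho_i)}{d-1}\frac{u_i}{\norm{u_i}}-\sum_j\bA_{ij}u_j-v_i+O(\xi)\qquad(i\ge2),\\
\dot v_i&=\sum_j\bB_{ij}u_j+O(\xi)\qquad(i\ge1).
\end{aligned}
\end{equation}
We call the term containing $\pi'$ the radial force. Put $\sigma_i:=v_i-(\bB_{1i}/b)v_1$ and $\sigma:=[\sigma_2,\dots,\sigma_d]$. Let $[0,t^*]$ be the largest interval of the domain of $\bS$ on which
\begin{equation}\label{eq:boot}
w_i\in[\tfrac12,2]\ \text{ and }\ \norm{u_i}\le R_1\ \text{ for all }i,\qquad(u_1,v_1)\in\ca S',\qquad\norm\sigma\le R_2 .
\end{equation}
These conditions hold at $t=0$. We show that they hold strictly on $[0,t^*]$, so that $[0,t^*]$ is the whole domain. All times below lie in $[0,t^*]$.

\emph{Step 1: the heights stay together.} By \eqref{eq:grad}, $|\partial_wh_i(z_i)|\le C\delta$ once $K\kappa\le\delta$. Consider the last rows of $\bZ\bP$ and of $\bV=\bV\bP$. Along an eigenvector of $\bL$ with eigenvalue $l>0$, they solve a linear system with matrix $\big[\begin{smallmatrix}-2l&-1\\l^2&0\end{smallmatrix}\big]$, whose only eigenvalue is $-l$. The initial value is $O(\xi)$ and the input is $O(\delta)$. Hence both rows are $O(\delta)$ at all times, and \eqref{eq:ode} gives
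\begin{equation}\label{eq:w}
|w_i-\bar w|+|\dot w_i|\le C\delta .
\end{equation}

\emph{Step 2: the agents separate.} Let $t_0:=s/\nu$, and take $\xi\le s^2$ and $\kappa\le s/8$. Initially $s/2\le\norm{u_i}\le2s$. Suppose that $t\le t_0$ and that $\norm{u_j}\le5ds$ for all $j$ up to time $t$. Then $\norm{v_i}\le\nu+Cs^2$. For small $s$ it follows that $\rho_j<\frac14$, that $\norm{v_i}\le2\nu$, and that the terms of $\dot u_i$ other than the radial force have total norm at most $\nu+Cs\le2\nu$.

Since $K\ge4a$, we have $\pi'\ge a$ on $[\kappa/4,\frac14]$. Thus, for $i\ge2$, $\frac{d}{dt}\norm{u_i}\le-4\nu+2\nu$ whenever $\norm{u_i}\ge\kappa/2$. For agent $1$ we have $\pi'(\rho_1)=a$ whenever $\norm{u_1}\ge s/2$. So $\norm{u_1}$ increases, at a rate between $a-2\nu>0$ and $a+2\nu$, and $\norm{u_1}\le2s+(a+2\nu)t_0=4ds$. The bound $5ds$ is therefore never reached on $[0,t_0]$, and
\begin{equation}\label{eq:pin}
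\norm{u_i}\le\kappa/2\qquad(i\ge2)
\end{equation}
holds at time $t_0$.

On $[0,t_0]$ the pair $(u_1,v_1)$ solves \eqref{eq:osc} up to errors $O(s)$. Hence
\[
\tfrac d{dt}(u_1\wedge v_1)=a\big(\norm{u_1}^{-1}-1\big)\,u_1\wedge v_1+O(s).
\]
The coefficient is positive because $\norm{u_1}<1$. Consequently $\norm{u_1\wedge v_1}\ge s\nu-Cs^2\ge s\nu/2$ for small $s$. This fixes $s$. We have shown that $(u_1,v_1)\in\ca S$ and $\norm\sigma\le C$ on $[0,t_0]$.

\emph{Step 3: agents $2,\dots,d$ stay near the axis.} For $i\ge2$, write the non-radial terms of $\dot u_i$ as $-\sigma_i-\chi_i$, where
\[
\chi_i:=(\bB_{1i}/b)v_1+\textstyle\sum_j\bA_{ij}u_j+O(\xi).
\]
By \eqref{eq:boot}, $\norm{\chi_i}\le C_\chi$ for a constant that does not depend on $R_2$. Choose $K\ge4a$ with $K>4(d-1)(R_2+C_\chi)$. If $\norm{u_i}\in[\kappa/2,3\kappa/4]$, then $\rho_i\in[\kappa/4,3\kappa/2]$ and $\pi'(\rho_i)\ge K/4$, so $\norm{u_i}$ decreases. Hence \eqref{eq:pin} holds for all $t\ge t_0$. In particular $\rho_i\le\kappa$, and
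\begin{equation}\label{eq:stiff}
\dot u_i=-\Lambda u_i/w_i-\sigma_i-\chi_i,\qquad\Lambda:=\frac K{(d-1)\kappa}\qquad(i\ge2,\ t\ge t_0).
\end{equation}
We take $\kappa$ and $\xi$ so small that $\Lambda\ge1$ and $\Lambda\xi\le1$.

\emph{Step 4: $\sigma$ stays bounded.} Since $\sum_{i\ge2}\bB_{1i}=-b$ and $\sum_iv_i=0$, we have $\sigma\one=0$. If $d=2$, then $\sigma=0$ and we take $R_2=1$. Otherwise let $\tilde\bB_{ij}:=\bB_{ij}-\bB_{1i}\bB_{1j}/b$ for $i,j\ge2$. This Schur complement satisfies $y\tp\tilde\bB y=\min_t(t,y)\tp\bB(t,y)$, so it is positive semidefinite with kernel $\R\one$. By \eqref{eq:uv},
\[
\dot\sigma=[u_2,\dots,u_d]\tilde\bB+O(\xi).
\]
With $\tilde\bB^\dagger$ the pseudoinverse, define
\[
\ca N:=\tfrac12\inner{\sigma\tilde\bB^\dagger,\sigma}+\Lambda^{-1}\sum_{i\ge2}w_i\inner{\sigma_i,u_i}.
\]
Because $\sigma\one=0$, we have $C^{-1}\norm\sigma^2-C\le\ca N\le C\norm\sigma^2+C$, and the first term has derivative $\sum_{i\ge2}\inner{\sigma_i,u_i}+O(\xi\norm\sigma)$. This sum cancels against the contribution of $-\Lambda u_i/w_i$ in \eqref{eq:stiff}. Using \eqref{eq:w} and \eqref{eq:pin}, we get for $t\ge t_0$
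\begin{align*}
\Lambda\dot{\ca N}&=\sum_{i\ge2}\Big(-w_i\inner{\sigma_i,\sigma_i+\chi_i}+\dot w_i\inner{\sigma_i,u_i}+w_i\inner{\dot\sigma_i,u_i}\Big)+O(\Lambda\xi\norm\sigma)\\
&\le-\tfrac12\norm\sigma^2+C(\norm\sigma+1).
\end{align*}
Thus $\ca N$ decreases whenever it exceeds a constant. Together with Step 2, this gives $\norm\sigma\le C_\sigma$ on $[0,t^*]$, where $C_\sigma$ does not depend on $R_2,K,\delta,\kappa,\xi$. We may therefore define $R_2:=C_\sigma+1$.

\emph{Step 5: agent $1$ rotates.} Take $4\kappa\le\min_{\ca S'}\norm u$. Then $2\kappa\le\rho_1\le2R_1$, so $\pi'(\rho_1)=a+O(\delta)$. By \eqref{eq:uv} and \eqref{eq:pin}, for $t\ge t_0$ the pair $(u_1,v_1)$ solves \eqref{eq:osc} up to errors $O(\delta+\kappa+\xi)$, which we make at most $\xi_1$. By Lemma \ref{lem:osc}, it stays in the interior of $\ca S'$, and $0.9\le\norm{u_1}\le1.1$ for $t\ge T:=t_0+T_1$.

\emph{Step 6: the mean height is trapped.} Take $\delta$ so small that \eqref{eq:w} gives $|w_i-\bar w|\le\frac1{20}$ at all times and $|\bar w-1|\le\frac14$ on $[0,T]$. Let $t\ge T$ and $\bar w\in[\frac23,\frac43]$. Then $\rho_1\in[\frac12,2]$, where $\psi-\rho\psi'=\frac12(1-\rho^2)$, while $\rho_i\le\kappa$ for $i\ge2$. Averaging \eqref{eq:ode} over the agents and using \eqref{eq:grad}, we obtain
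\[
\dot{\bar w}=\frac\delta{2d}(\rho_1^2-1)+O(K\kappa+\xi).
\]
If $\bar w\ge\frac54$ then $\rho_1\le\frac{11}{12}$, and if $\bar w\le\frac34$ then $\rho_1\ge\frac98$. For $\kappa$ and $\xi$ small, $\dot{\bar w}$ is negative in the first case and positive in the second. Hence $\bar w$ stays in $[\frac34,\frac54]$ and $w_i\in[0.7,1.3]$.

All conditions in \eqref{eq:boot} thus hold strictly. Together with Step 1 they bound $\norm\bS$, which gives $c_2$. Finally $\norm{z_1-z_2}\ge0.9-\kappa/2\ge\frac12$ for $t\ge T$.
\end{proof}

\subsection{Convergence to the prescribed point and main results}\label{sec:thm}

The scheme \eqref{CGT} compresses $2d$ streams of vectors, one for each column of $\bX_k-\hat\bX_k$ and of $\bY_k-\hat\bY_k$. For a stream $\{\Delta_k\}$, let $\varrho_k:=\norm{\ca C(\Delta_k)-\Delta_k}/\norm{\Delta_k}$, with $\varrho_k:=0$ if $\Delta_k=0$. Put
\[
m:=\frac{1-\sqrt{1-\alpha}}2,\qquad\Gamma_k:=\sum_{l<k}\gamma_l,\qquad P_\gamma:=2d\sum_{j\ge1}\exp\Big(-\frac{2\alpha}{\beta^2\sup_{l\ge j}\gamma_l}\Big).
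\]
If $\ca C$ is deterministic, we put $P_\gamma:=0$ instead. The next lemma is proved in Appendix \ref{app:comp}.

\begin{lem}\label{lem:comp}
Under Assumption \ref{asp:comp}, there is an event of probability at least $1-P_\gamma$ on which the following holds for every stream, every $k$, every $\bar\alpha\in(0,1]$ and every $\varepsilon\ge0$. If nonnegative numbers satisfy $D_{l+1}\le(1-\bar\alpha\gamma_l(1-\varrho_l))D_l+\varepsilon\gamma_l$ for $l<k$, then
\[
D_k\le5\beta D_0e^{-\bar\alpha m\Gamma_k}+\frac{5\varepsilon}{\bar\alpha m}.
\]
\end{lem}

\begin{theo}\label{thm:main}
Let $n\ge3$ and $d\ge2$, and let $\bW$ be a mixing matrix. Let $h,p,\xi,c_2$ be given by Proposition \ref{prop:ode}, and put $c_1:=\xi/(6\sqrt d)$. For all $\alpha,\beta,\alpha_x,\alpha_y$ and $Q>0$ there is $c_0\in(0,1]$, depending only on these numbers and on $n,\bW$, such that the following holds. Let \eqref{CGT} be run on \eqref{eq:split} under Assumptions \ref{asp:comp} and \ref{asp:or}. Suppose that, for all $i$ and $k$,
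\begin{enumerate}
\item[(1)] $M\le c_0\lambda$ and $c_2\lambda r_k\le R$;
\item[(2)] $\theta_k\le c_0\gamma_k$, $\ |r_k/r_{k+1}-1|\le c_0\theta_k$, and $\sum_l\theta_l=\infty$;
\item[(3)] $\norm{x_{i,0}-x^*-\lambda r_0p}\le c_1\lambda r_0$, $\ \norm{\hat x_{i,0}-x_{i,0}}\le Q\lambda r_0$, and $\norm{\hat y_{i,0}-y_{i,0}}\le Q\lambda$.
\end{enumerate}
Then, with probability at least $1-P_\gamma$,
\[
\tfrac12\lambda r_k\le\norm{x_{i,k}-x^*}\le c_2\lambda r_k\quad\text{for all }i,k,\qquad\norm{x_{1,k}-x_{2,k}}\ge\tfrac12\lambda r_k\quad\text{for all large }k .
\]
On this event, if $r_k\to0$, every agent converges to $x^*$ without ever visiting it.
\end{theo}

\begin{proof}
Translating by $x^*$ and dividing all variables by $\lambda$ preserves \eqref{CGT} and Assumption \ref{asp:comp}. So we assume $x^*=0$ and $\lambda=1$, and work on the event of Lemma \ref{lem:comp}. Constants $C$ may depend on $n,\bW,\alpha,\beta,\alpha_x,\alpha_y,Q$, but not on $c_0$. Define
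\[
\bZ_k:=\bX_k/r_k,\qquad\bU_k:=\bY_k-\bG_k,\qquad\bV_k:=\bU_k-\bZ_k\bL,\qquad\bY^\circ_k:=\nabla h(\bZ_k)+\bU_k ,
\]
and $\bS_k:=(\bZ_k,\bV_k)$. Then $\bU_0=0$ and
\begin{equation}\label{eq:resc}
\bZ_{k+1}=\frac{r_k}{r_{k+1}}\Big(\bZ_k-\theta_k\big(r_k^{-1}\tilde\bX_{k+1}\bL+\bY_k\big)\Big),\qquad\bU_{k+1}=\bU_k-\theta_k\tilde\bY_{k+1}\bL .
\end{equation}
Hence $\bV_k\one=0$ for all $k$. By (3), $\norm{\bS_0-(p\one\tp,0)}\le3\sqrt d\,c_1=\xi/2$. Let $\ca K^+$ be the closed $\frac14$-neighborhood of $\ca K$. It is compact and convex, and $F$ and $\nabla h$ are Lipschitz on it.

Put $D^x_{i,k}:=\norm{x_{i,k}-\hat x_{i,k}}/r_k$ and $D^y_{i,k}:=\norm{y^\circ_{i,k}-\hat y_{i,k}}$, and let $D_k$ be the largest of these $2d$ numbers. We prove by induction on $k$ that
\begin{equation}\label{eq:ind}
\bS_l\in\ca K\quad\text{and}\quad D_l\le5\beta(Q+1)+1\qquad\text{for all }l\le k .
\end{equation}
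Whenever $\bS_l\in\ca K$, condition (1), Assumption \ref{asp:or} and homogeneity give $\norm{y_{i,l}-y^\circ_{i,l}}\le c_0$. In particular $D_0\le Q+1$, so \eqref{eq:ind} holds for $k=0$. Assume it for $k$, and let $l\le k$.

\emph{The state.} By Assumption \ref{asp:comp},
\[
\norm{\tilde x_{i,l+1}-x_{i,l}}\le\beta r_lD_l,\qquad\norm{\tilde y_{i,l+1}-y_{i,l}}\le\beta(D_l+c_0).
\]
So \eqref{eq:resc} and (2) show that, up to errors $O(\theta_l(c_0+D_l))$, the increment of $\bZ_l$ is $-\theta_l(\bZ_l\bL+\bY_l^\circ)$ and that of $\bU_l$ is $-\theta_l\bY_l^\circ\bL$. The increment of $\bV_l$ is then $\theta_l\bZ_l\bL^2$ with the same accuracy. Since $\bY_l^\circ=\nabla h(\bZ_l)+\bV_l+\bZ_l\bL$, we obtain
\begin{equation}\label{eq:euler}
\norm{\bS_{l+1}-\bS_l-\theta_lF(\bS_l)}\le C\theta_l(c_0+D_l).
\end{equation}
Thus $\norm{\bS_{l+1}-\bS_l}\le C\theta_l\le Cc_0$, and $\bS_{k+1}\in\ca K^+$ for small $c_0$. It follows that $\norm{\bY^\circ_{l+1}-\bY_l^\circ}\le C\theta_l$. Directly from \eqref{CGT} we also have $\norm{\bX_{l+1}-\bX_l}\le C\theta_lr_l$.

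\emph{The compression errors.} With $\Delta:=y_{i,l}-\hat y_{i,l}$ and $\gamma':=\alpha_y\gamma_l$,
\[
y^\circ_{i,l}-\hat y_{i,l+1}=(1-\gamma')(y^\circ_{i,l}-\hat y_{i,l})-\gamma'(y_{i,l}-y^\circ_{i,l})-\gamma'(\ca C(\Delta)-\Delta).
\]
Using $\norm\Delta\le D^y_{i,l}+c_0$ and $\theta_l\le c_0\gamma_l$, we get
\[
D^y_{i,l+1}\le\big(1-\alpha_y\gamma_l(1-\varrho_l)\big)D^y_{i,l}+Cc_0\gamma_l .
\]
The same inequality holds for $D^x_{i,l}$, with $\alpha_x$ and the ratios $\varrho_l$ of its own stream. There the factor $r_l/r_{l+1}$ adds at most $Cc_0\theta_l$. With $m':=m\min\{\alpha_x,\alpha_y\}$, Lemma \ref{lem:comp} yields
\begin{equation}\label{eq:D}
D_l\le5\beta(Q+1)e^{-m'\Gamma_l}+Cc_0\qquad(l\le k+1).
\end{equation}
For small $c_0$ this gives the required bound on $D_{k+1}$.

\emph{Closing the induction.} Let $k_1$ be the first index with $\Gamma_{k_1}\ge c_0^{-1/2}$, which exists by (2). Then $\sum_{l<k_1}\theta_l\le c_0\Gamma_{k_1}\le2\sqrt{c_0}$. For $l\le\min\{k+1,k_1\}$ and small $c_0$, we therefore have $\norm{\bS_l-\bS_0}\le C\sqrt{c_0}\le\xi/2$. These states lie within $\xi$ of $(p\one\tp,0)$, and hence in $\ca K$.

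If $k+1>k_1$, interpolate $\bS_{k_1},\dots,\bS_{k+1}$ linearly with time steps $\theta_l$. By \eqref{eq:D}, $D_l\le Cc_0$ for $k_1\le l\le k$. By \eqref{eq:euler} and the Lipschitz continuity of $F$ on $\ca K^+$, the interpolation is a $Cc_0$-solution of \eqref{eq:ode}. For $Cc_0\le\xi$, Proposition \ref{prop:ode} gives $\bS_{k+1}\in\ca K$. This proves \eqref{eq:ind} for all $k$.

The first assertion follows from the definition of $\ca K$. The second follows from Proposition \ref{prop:ode} as soon as $\sum_{k_1\le l<k}\theta_l\ge T$.
\end{proof}

We now specialize to power laws with an offset $J\ge1$:
\begin{equation}\label{eq:steps}
\eta_k=\frac{\bar\eta}{(k+J)^{s_1}},\qquad\theta_k=\frac{\bar\theta}{(k+J)^{s_2}},\qquad\gamma_0=1,\quad\gamma_k=\frac1{(k+J)^{s_3}}\quad(k\ge1),
\end{equation}
where $\bar\eta,\bar\theta>0$, $0<s_3<s_2<s_1\le1$ and $s_1<2s_2$. These are exactly the exponents allowed by \cite[Assumption 4.1(3)]{zxl26}. Here $0<r_k/r_{k+1}-1\le1/(k+J)$ and $s_2<1$, so condition (2) holds for large $J$. Moreover $r_k$ decreases to zero, and $r_0$ and $P_\gamma$ tend to zero as $J\to\infty$. In what follows we take $Q:=1+\max_i\sup\norm{\nabla h_i}$.

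\begin{coro}\label{cor:any}
Let $n\ge3$, let $f$ be locally Lipschitz, and let $x^*\in\R^n$ and $\varepsilon\in(0,1)$. Suppose that Assumption \ref{asp:comp} holds, and that Assumption \ref{asp:or} holds with $R=1$ and $M$ independent of $\lambda$. Run \eqref{CGT} on \eqref{eq:split} with the step-sizes \eqref{eq:steps}, $\hat\bX_0=\bX_0$ and $\hat\bY_0=0$. If $\lambda$ and then $J$ are large enough, there is an open ball such that, whenever all $x_{i,0}$ lie in it, all agents converge to $x^*$ with probability at least $1-\varepsilon$.
\end{coro}
\begin{proof}
Take $\lambda\ge M/c_0$, and then $J$ so large that (2) holds, $c_2\lambda r_0\le1$ and $P_\gamma\le\varepsilon$. In the ball described in (3) we have $\norm{y_{i,0}}\le Q\lambda$. Theorem \ref{thm:main} applies.
\end{proof}

Take $f$ definable and $x^*$ not Clarke critical. If the initial points are drawn from a positive density, either independently or as one common point, then the method converges to $x^*$ with positive probability. This answers the question of \cite{zxl26}. The next corollary shows that the probability can be close to one, and that the method can move uphill.

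\begin{coro}\label{cor:quad}
Let $n\ge3$, $f(x)=\frac12\norm x^2$ and $\varepsilon\in(0,1)$. Run \eqref{CGT} under Assumption \ref{asp:comp} with exact gradients, $\hat\bX_0=\hat\bY_0=0$, and the step-sizes \eqref{eq:steps} with $J$ large enough. Then for every $x^*\ne0$ there are coercive, locally Lipschitz, semialgebraic $f_i$ with average $f$, of class $C^1$ except at $x^*$, with the following property. If $\norm{x_{i,0}}\le c_1\norm{x^*}/\norm p$ for all $i$, then all agents converge to $x^*$ with probability at least $1-\varepsilon$.

Consequently, for any given law of $\bX_0$ and any $x^*$ of sufficiently large norm, these $f_i$ give convergence to $x^*$ with probability at least $1-2\varepsilon$.
\end{coro}
\begin{proof}
An orthogonal change of coordinates preserves $f$ and Assumption \ref{asp:comp}. So we may assume that $x^*=-\lambda r_0p$ for some $\lambda>0$. The ball in (3) is then centered at $0$ and has radius $c_1\norm{x^*}/\norm p$. Assumption \ref{asp:or} holds with $R=c_2\lambda r_0$ and $M=(\norm p+c_2)\lambda r_0$. Take $J$ so large that (2) holds, $(\norm p+c_2)r_0\le c_0$ and $P_\gamma\le\varepsilon$. None of these conditions involves $x^*$. Then (1) holds, and so does (3), because $\norm{x_{i,0}}\le c_1\lambda r_0\le Q\lambda r_0$ and $\norm{y_{i,0}}\le Q\lambda$. The $f_i$ in \eqref{eq:split} are coercive because the $h_i$ are Lipschitz.
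\end{proof}

\begin{rmk}[Sharpness]\label{rmk:sharp}
Suppose that $D_{f_i}=\partial f_i$ and that every $f_i-f$ is $\zeta$-Lipschitz. By the sum inclusion for Clarke subdifferentials \cite[Proposition 2.3.3]{clarke}, every element of $\partial f_i(x)$ is within $\zeta$ of the convex set $\partial f(x)$. So \eqref{eq:Dcrit} implies $\mathrm{dist}(0,\partial f(x))\le\zeta$.

Conversely, take $f(x)=M\sqrt{1+\norm x^2}$ with exact gradients, $\norm{x^*}=1$, $R=\infty$ and $\lambda=M/c_0$. Then we may take $\zeta=Q\lambda$, and the limit in Corollary \ref{cor:any} satisfies $\norm{\nabla f(x^*)}=c_0\zeta/(\sqrt2Q)$. The worst-case residual of \eqref{CGT} is therefore of order $\zeta$, however small the step-sizes are. We have not tried to optimize the constant.

On the same instance, Theorem \ref{thm:main} also applies with $r_k$ equal to any constant $r>0$, and then agents $1$ and $2$ eventually stay $\lambda r/2$ apart. So the condition $\eta_k/\theta_k\to0$ of \cite{zxl26} cannot be relaxed to a small constant ratio, which is what the smooth theory of BEER uses \cite{beer}.
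\end{rmk}

\section{Linear Decentralized Methods with Constant Mixing}\label{sec:lin}

When the mixing step is not small, the iterates do not follow a differential equation. We replace the rotation by a periodic orbit, which can be done for a large class of methods. The auxiliary symbols of Section \ref{sec:ode} are now free for other use.

\subsection{Linear methods}
A \emph{linear method} has a state $\bS_k\in\R^{n\times N}$ and is given by fixed matrices with $\bT_0\Tout=\bI$:
\begin{equation}\tag{LIN}\label{LIN}
\bS_0=\bX_0\bT_0,\qquad\bS_{k+1}=(\bS_k\bT-\eta_k\bG_k\Tin)\Big(\bI+\big(\tfrac{\eta_{k+1}}{\eta_k}-1\big){\bm\Pi}\Big),\qquad\bX_k=\bS_k\Tout .
\end{equation}
The matrix ${\bm\Pi}$ accounts for variables that the method stores without the factor $\eta_k$. Put $\pi\tp:=\one\tp\bT_0$.

\begin{assumpt}\label{asp:lin}\mbox{}
\begin{enumerate}
\item[(1)] $\bT^j\to\omega\pi\tp$ as $j\to\infty$, where $\pi\tp\omega=1$ and $\Tin\omega=c\one$ for some $c>0$. Moreover $\pi\tp{\bm\Pi}=0$.
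\item[(2)] There are a nonzero $v\in\R^d$ with $v\tp\one=0$ and a real $\mu\ne0$ such that $v\tp\Tin\Tout=\mu v\tp$.
\end{enumerate}
\end{assumpt}
Part (1) says that the method reaches consensus in the absence of gradients and weights all agents equally. Part (2) excludes exact averaging of the newest gradients. Some condition of this kind is necessary: if all agents query a common point and only the average gradient is used, a null family cancels away from $x^*$.

\begin{examples}\mbox{}
\begin{enumerate}
\item Decentralized SGD is the case $\bT=\bW$, $\bT_0=\Tin=\Tout=\bI$, ${\bm\Pi}=0$.
\item Gradient tracking reads $\bX_{k+1}=\bX_k\bW-\eta_k\bY_k$ and $\bY_{k+1}=\bY_k\bW+\bG_{k+1}-\bG_k$, with $\bY_0=\bG_0$. Take $\bS_k=[\bX_k,\eta_k(\bY_k-\bG_k)]$. Since $(\bY_k-\bG_k)\one=0$, it has the form \eqref{LIN} with
\[
\bT=\begin{bmatrix}\bW&0\\-\bP&\bW\bP\end{bmatrix},\quad\Tin=[\bI,\bL],\quad\bT_0=\Tout\tp=[\bI,0],\quad{\bm\Pi}=\begin{bmatrix}0&0\\0&\bI\end{bmatrix}.
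\]
\item Let $\bar\bW=(\bI+\bW)/2$. EXTRA and exact diffusion can be written with $\bS_k=[\bX_k,\bU_k]$ and ${\bm\Pi}=0$ as
\[
\bX_{k+1}=\bX_k\bar\bW-\bU_k\bP-\eta_k\bG_k{\bm K},\qquad\bU_{k+1}=\bU_k\bP+\bX_{k+1}(\bI-\bar\bW).
\]
EXTRA has ${\bm K}=\bI$ and $\bU_0=\bX_0(\bI-\bar\bW)$. Exact diffusion has ${\bm K}=\bar\bW$ and $\bU_0=0$. An eigenvalue $l\in(0,1)$ of $\bar\bW$ gives two eigenvalues of $\bT$ of modulus $\sqrt l$, and the eigenvalue $1$ gives $1$ and $0$.
\end{enumerate}
In each case part (1) holds, with $\bS_k\omega$ the average iterate and $c=1/d$. Part (2) holds because $\Tin\Tout$ is $\bI$ or $\bar\bW$.
\end{examples}

\subsection{Convergence to a prescribed point}

\begin{theo}\label{thm:lin}
Let $n\ge2$, and let \eqref{LIN} satisfy Assumption \ref{asp:lin}. There are a null family $h$ and constants $c_0,c_2>0$, depending only on $n$ and the method, such that the following holds. Let the method be run on \eqref{eq:split} under Assumption \ref{asp:or}, and suppose that for all $i$ and $k$
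\[
M\le c_0\lambda,\qquad c_2\lambda\eta_k\le R,\qquad|\eta_k/\eta_{k+1}-1|\le c_0,\qquad\norm{x_{i,0}-x^*-\lambda\eta_0e_n}\le c_0\lambda\eta_0 .
\]
Then $\frac12\lambda\eta_k\le\norm{x_{i,k}-x^*}\le c_2\lambda\eta_k$ for all $i$ and $k$. In particular, all agents converge to $x^*$ if $\eta_k\to0$.
\end{theo}

\begin{proof}
Part (1) of Assumption \ref{asp:lin} implies that $\pi\tp\bT=\pi\tp$, that $\bT\omega=\omega$, and that $\norm{\bT^j-\omega\pi\tp}\le C\rho^j$ for some $\rho\in(0,1)$. Replacing $\bS_k$ by $(\bS_k-x^*\pi\tp)/\lambda$, we may assume $x^*=0$ and $\lambda=1$. Let $I:=\{i:v_i\ne0\}$, and label the agents so that $v_1>0>v_2$. Since $v\tp\Tin\omega=0$, we have $\norm{v\tp\Tin\bT^j}\le C\rho^j$. Put $\kappa_{i,j}:=(v\tp\Tin\bT^j\Tout)_i$. Then $|\kappa_{i,j}|\le C\rho^j$ and $\kappa_{i,0}=\mu v_i$.

\emph{Step 1: a reference orbit.} Let $\{a_k\}_{k\in\mathbb Z}$ be a real sequence of period $\tau\ge2$. Define
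\[
\bS^\circ_0:=e_n\pi\tp,\qquad\bS^\circ_{k+1}:=\bS^\circ_k\bT-a_ke_1v\tp\Tin .
\]
This sequence is bounded. The columns of $\bS_k^\circ\Tout$ are $z^\circ_{i,k}=(b_{i,k}e_1,1)$, where
\[
b_{i,k}:=-\sum_{j=0}^{k-1}\kappa_{i,j}\,a_{k-1-j}.
\]
For $k\equiv t\pmod\tau$ we have $b_{i,k}=b^\infty_{i,t}+O(\rho^k)$, where $b^\infty_{i,t}:=-\sum_{j\ge0}\kappa_{i,j}a_{t-1-j}$. For each residue $t$, let $\ca B_t$ consist of all $b_{i,k}$ with $i\in I$ and $k\equiv t$, together with the limits $b^\infty_{i,t}$, $i\in I$.

Regard these quantities as linear forms in $(a_0,\dots,a_{\tau-1})$. The forms $b_{i,0}\in\ca B_0$ are zero. Any other form in $\ca B_t$, belonging to agent $i$, has the following coefficients, with constants independent of $\tau$:
\[
-\mu v_i+O(\rho^\tau)\ \text{ for }a_{t-1},\qquad O(\rho^{\tau/2})\ \text{ for }a_{t-1-j}\text{ with }\tau/2\le j<\tau .
\]
Fix $\tau$ large. Then these forms are nonzero, and $b^\infty_{1,t}\ne b^\infty_{2,t}$. Two distinct residues can be named $t,t'$ so that $t'\equiv t-j$ with $\tau/2\le j<\tau$. The coefficient of $a_{t'-1}$ then distinguishes each nonzero form in $\ca B_{t'}$ from each form in $\ca B_t$. So forms belonging to different residues are different.

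There are only countably many forms. Choosing $(a_0,\dots,a_{\tau-1})$ outside countably many hyperplanes, we obtain pairwise disjoint sets $\ca B_t\subset\R$, and the $2\tau$ numbers $b^\infty_{1,t},b^\infty_{2,t}$ are distinct. Each $\ca B_t$ is compact, being a finite union of convergent sequences with their limits.

\emph{Step 2: the null family.} Using piecewise polynomial cutoffs, choose compactly supported semialgebraic $C^2$ functions $\phi,\psi$ on $\R^{n-1}$ such that, for each $t$,
\begin{gather*}
\phi(u)=a_t\inner{e_1,u}\ \text{ near }\ca B_te_1,\\
\psi(u)=\tfrac12\norm{u-b^\infty_{1,t}e_1}^2\ \text{ near }b^\infty_{1,t}e_1,\qquad\psi(u)=0\ \text{ near }b^\infty_{2,t}e_1 .
\end{gather*}
For a small $\delta>0$ define
\[
h_1:=v_1\phi^\sharp+\delta\psi^\sharp,\qquad h_2:=v_2\phi^\sharp-\delta\psi^\sharp,\qquad h_i:=v_i\phi^\sharp\quad(i\ge3).
\]
This is a null family. By compactness of the $\ca B_t$, we have $v_i\nabla\phi^\sharp=v_ia_ke_1$ on a ball about $z^\circ_{i,k}$ whose radius does not depend on $i$ or $k$. Let $z^\infty_{i,t}:=(b^\infty_{i,t}e_1,1)$. For small $y=(y_u,y_w)$,
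\[
\Omega(y):=\sum_t\big(\psi^\sharp(z^\infty_{1,t}+y)-\psi^\sharp(z^\infty_{2,t}+y)\big)=\sum_t\frac{\norm{y_u-b^\infty_{1,t}y_we_1}^2}{2(1+y_w)} .
\]
Thus $\nabla\Omega(0)=0$. The Hessian at $0$ is positive definite, because the $b^\infty_{1,t}$ are not all equal.

\emph{Step 3: stability.} Put $c_0:=\delta^2$. From now on constants do not depend on $\delta$. Let $\Delta_k:=\bS_k/\eta_k-\bS^\circ_k$, $y_k:=\Delta_k\omega$ and $z_{i,k}:=x_{i,k}/\eta_k$. Fix $\varsigma>0$ so small that $\norm{\Delta_k}\le\varsigma$ implies the following: each $z_{i,k}$ lies in the above ball about $z^\circ_{i,k}$ and has height at least $\frac12$, and $y_k$ lies in a fixed ball about $0$, of radius at most $\frac12$, on which $\Omega$ is strongly convex.

We have $\Delta_0=O(\delta^2)$. As long as $\norm{\Delta_k}\le\varsigma$, the scheme \eqref{LIN} and Assumption \ref{asp:or} give
\begin{equation}\label{eq:Delta}
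\Delta_{k+1}=\Delta_k\bT-\delta\big[\nabla\psi^\sharp(z_{1,k}),-\nabla\psi^\sharp(z_{2,k}),0,\dots,0\big]\Tin+O(\delta^2).
\end{equation}
The component $\Delta_k-y_k\pi\tp$ evolves under the stable matrix $\bT-\omega\pi\tp$ with input $O(\delta)$, so it is $O(\delta)$. Hence $z_{i,k}=z^\infty_{i,t}+y_k+O(\delta+\rho^k)$ for $k\equiv t$. Multiplying \eqref{eq:Delta} by $\omega$ gives
\[
y_{k+1}=y_k-c\delta\big(\nabla\psi^\sharp(z_{1,k})-\nabla\psi^\sharp(z_{2,k})\big)+O(\delta^2).
\]
The map $\nabla\psi^\sharp$ is bounded and Lipschitz on $\{w\ge\frac12\}$. Summing over one period, we get
\[
y_{k+\tau}=y_k-c\delta\nabla\Omega(y_k)+O(\delta^2+\delta\rho^k).
\]
By strong convexity, $\norm{y_{k+\tau}}\le(1-c'\delta)\norm{y_k}+C(\delta^2+\delta\rho^k)$ for some $c'>0$ and all small $\delta$. Iterating from $k=0$, and using $y_{k+1}-y_k=O(\delta)$ within each period, we find $\norm{y_k}\le C\delta$.

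Thus, if $\norm{\Delta_l}\le\varsigma$ for all $l\le k$, then $\Delta_k=O(\delta)$, and \eqref{eq:Delta} gives $\norm{\Delta_{k+1}}\le C\delta$. For $C\delta\le\varsigma$, induction yields $\norm{\Delta_k}\le\varsigma$ for all $k$. The points $z_{i,k}$ are therefore bounded and have height at least $\frac12$, which is the assertion.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

For BEER+ and C-GT+, the criticality notion \eqref{eq:Dcrit} cannot be replaced by Clarke criticality, even under random initialization. In dimension at least three, every point of every definable locally Lipschitz objective is a limit, with positive probability, for some splitting and some admissible step-sizes. So no restriction on the limit that refers only to $f$ can hold in the generality of \cite{zxl26}. One point of nondifferentiability suffices for this. It is also necessary: if all $f_i$ are $C^1$ near $x$ and $D_{f_i}=\partial f_i$, then \eqref{eq:Dcrit} reads $\nabla f(x)=0$.

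Our instances are worst cases, and we make no claim about how often such motions occur in training. For a fixed instance, the ball of initial points that we exhibit shrinks with $r_0$, or with $\eta_0$ in Section \ref{sec:lin}. The proofs do not cover \eqref{CGT} in dimensions one and two, noise that is large compared with $\lambda$, or abruptly changing step-sizes. They also do not cover the momentum-tracking method DSGTM-Con of \cite{zxl26}, whose momentum evolves on a slower time scale.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:osc}}\label{app:osc}
\begin{proof}
On $\ca D$ define
\[
E:=\tfrac12\norm u^2+\tfrac1{2b}\norm v^2,\qquad\ell:=\norm{u\wedge v},\qquad H:=E-\log\ell .
\]
Since $\ell\le\sqrt bE$, we have $H\ge E-\log(\sqrt bE)$. Also $H\ge-\log\ell$. So the sublevel sets of $H$ are compact subsets of $\ca D$. The minimum $H_*=1-\log\sqrt b$ is attained exactly when $E=1$ and $\ell=\sqrt b$, that is, on
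\[
\ca O:=\{\norm u=1,\ \norm v=\sqrt b,\ \inner{u,v}=0\}.
\]
Put $\mu:=a(\norm u^{-1}-1)$. Along exact solutions, $\dot E=\mu\norm u^2$ and $\dot\ell=\mu\ell$. Hence
\[
\dot H=\mu(\norm u^2-1)=-a\,\frac{(\norm u-1)^2(\norm u+1)}{\norm u}\le0 ,
\]
and exact solutions exist for all $t\ge0$. A solution with $\norm u\equiv1$ has $\dot u=-v$. Differentiating $\norm u^2$ twice gives $\inner{u,v}=0$ and $\norm v^2=b$, so it lies in $\ca O$. By LaSalle's invariance principle, $H$ decreases to $H_*$ along every exact solution. By Dini's theorem, the convergence is uniform over compact sets of initial points.

Choose $\tau\in(0,1)$ such that $H\le H_*+2\tau$ implies $0.9\le\norm u\le1.1$. Let $H_0:=\max\{\max_{\ca S}H,\,H_*+\tau\}$ and $\ca S':=\{H\le H_0+1\}$. Choose $T_1$ such that all exact solutions starting in $\{H\le H_0\}$ have $H\le H_*+\tau/2$ at time $T_1$. By Gr\"onwall's inequality there is $\xi_1>0$ such that, on $[0,T_1]$, the values of $H$ along a $\xi_1$-solution and along the exact solution with the same initial point in $\{H\le H_0\}$ differ by at most $\tau/2$.

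Apply this on consecutive intervals of length $T_1$. A $\xi_1$-solution starting in $\ca S$ then has $H\le H_0+\tau/2$ on $[0,T_1]$, and $H\le H_*+\tau$ at all positive multiples of $T_1$. It follows that $H\le H_*+3\tau/2<H_0+1$ for all $t\ge T_1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:comp}}\label{app:comp}
\begin{proof}
For each stream, $\varrho_l\in[0,\beta]$ and $\mathbb E[\varrho_l\mid\ca F_l]\le\sqrt{1-\alpha}=1-2m$. Consider the event that, for all streams,
\begin{equation}\label{eq:good}
\sum_{l=j}^k\gamma_l(\varrho_l-1+m)\le1\qquad\text{for all }1\le j\le k .
\end{equation}
If $\ca C$ is deterministic, every summand is negative and the event is sure. Otherwise fix a stream and $j\ge1$, and let $t:=8m/(\beta^2\sup_{l\ge j}\gamma_l)$. By Hoeffding's lemma, for $l\ge j$,
\[
\mathbb E\big[e^{t\gamma_l(\varrho_l-1+m)}\mid\ca F_l\big]\le\exp\big(-t\gamma_lm+t^2\gamma_l^2\beta^2/8\big)\le1 .
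\]
So the exponential of $t$ times the sum in \eqref{eq:good} is a nonnegative supermartingale in $k$. By the maximal inequality, the sum ever exceeds $1$ with probability at most $e^{-t}$. Since $8m\ge2\alpha$, a union bound over $j$ and the $2d$ streams shows that \eqref{eq:good} fails with probability at most $P_\gamma$.

Assume \eqref{eq:good}, and put $m':=\bar\alpha m\le\frac12$. The factors $q_l:=1-\bar\alpha\gamma_l(1-\varrho_l)$ lie in $[0,\beta]$. By $1+x\le e^x$, we have $\prod_{l=j}^{k-1}q_l\le e^{1-m'(\Gamma_k-\Gamma_j)}$ for $1\le j\le k$. Unrolling the recursion gives, for $k\ge1$,
\[
D_k\le\beta D_0\,e^{1-m'(\Gamma_k-\Gamma_1)}+\varepsilon\sum_{j<k}\gamma_j\,e^{1-m'(\Gamma_k-\Gamma_{j+1})}.
\]
Since $\gamma_j\le1$, the first term is at most $e^{3/2}\beta D_0e^{-m'\Gamma_k}$. The sum is at most $e^{3/2}\int_0^{\Gamma_k}e^{-m'(\Gamma_k-t)}\,dt\le e^{3/2}/m'$. As $e^{3/2}<5$, the lemma follows.
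\end{proof}

\end{document}
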